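# When Is the Standard PGM-Index Doubly Logarithmic? Tight Height Bounds for Smooth Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

The PGM-Index stacks error-bounded piecewise linear approximations, and its height governs its lookup time. Liu et al. claimed a height of $O(\log\log N)$ on $N$ random keys. Chen and Zhang refuted this claim and recovered the bound by modifying the index. We study the unmodified greedy index, with a fixed error parameter $\epsilon$, and ask: ❶ *On which keys is it doubly logarithmic?* and ❷ *How far can that bound be extended?*

For ❶, we prove that the height is
$$\log_2\log N+\log_{2\epsilon+2}\log N+O(\log\log\log N)$$
on the perfect squares, on the quantiles of the Gaussian, and on the quantiles of every non-monotone positive analytic density on a compact interval. The lower bound holds up to an additive constant.

For ❷, this law survives moving every key by $N^{-1/2}$ of a rank. For any fixed $0<\tau<1/2$, however, worst-case moves of $N^{-1/2+\tau}$ of a rank force logarithmic height. Finitely many derivatives do not suffice either. On the quantiles of positive $C^r$ densities on $[0,1]$, with $r\ge2$, the worst-case height has order $(\log_{2\epsilon+2}N)/r$.

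## 1 Introduction

A learned index uses simple models to predict where a key is stored [5]. The PGM-Index [3] covers the sorted keys greedily by line segments, each predicting ranks to within $\epsilon$. It then indexes the first keys of these segments in the same way, until one segment remains. A lookup makes one bounded search per level, so for fixed $\epsilon$ its time is proportional to the height $H$. Throughout, $B=2\epsilon+2$.

Liu et al. [1] observed that PGM-Indexes are very flat, and claimed that $H=O(\log\log N)$ when the gaps between keys are i.i.d. Chen and Zhang [2] showed that this is false: segment lengths are themselves random, so the noise is renewed at every level. They restored a doubly logarithmic height by promoting different keys.

It remains to ask whether the bound holds for the standard index on any substantial class of inputs. Even noise-free keys acquire rounding errors at every level, and these might grow into the same kind of noise.

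**Q1: When Is the PGM-Index Doubly Logarithmic?** We show that the *sum* of these errors contracts from level to level. As a result, on sufficiently smooth keys each level has roughly the square root of the size of the level below. This lasts for $\log_2\log N$ levels. By then, the keys that survive near a mode of the density resemble a geometric progression, which takes $\log_B\log N$ further levels to remove.

**Q2: How Far Can the Bound Be Extended?** Errors in *individual* gaps can be greatly amplified. Running the construction backwards, we plant a Cantor-like pattern in an upper level by moving each input key a tiny fraction of a gap. The same pattern can be hidden in a density with any finite number of derivatives.

Our contributions are the following.

❶ **General Upper Bound.** Suppose an increasing polynomial of degree $d$, whose slope varies by a factor $N^{O(1)}$ over the key range, predicts all ranks to within $\eta\le1/4$. Then (Theorem 4.4)
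$$H\le\log_2\log N+\log_B(d\log N)+\log_B(1+\eta\sqrt N)+O(\log\log(d\log N)).$$

❷ **Matching Lower Bound.** For the three families of keys named in the abstract, $H\ge\log_2\log N+\log_B\log N-O(1)$. This is tight up to $O(\log\log\log N)$ (Theorem 4.5).

❸ **Extremal Examples.** When $d$ or $\eta\sqrt N$ is a small power of $N$, the corresponding term in ❶ is necessary up to a constant factor (Theorems 5.2 and 5.3).

Section 2 gives the background and Section 3 the data model. Sections 4 and 5 answer Q1 and Q2. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

We define the index (▷ Section 2.1) and recall what is known about its height (▷ Section 2.2). The integer $\epsilon\ge1$ is fixed and used at all levels, arithmetic is exact, and $N$ is large. Implied constants may depend on $\epsilon$, the density and other fixed parameters. They do not depend on $N$ or on the level.

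### 2.1 The PGM-Index

A *run* of a finite set $P\subset\mathbb R$ is a set of consecutive keys. It *fits* if some affine function approximates the rank in $P$ to within $\epsilon$ on the run.

**Definition 2.1 (Standard PGM-Index [3]).** Split $P$ from left to right into longest fitting runs, as O'Rourke's algorithm [6] does. Let $\Gamma P$ be the set of their first keys. For $\mathcal K=\{k_1<\dots<k_N\}$, put $P_0=\mathcal K$ and $P_{j+1}=\Gamma P_j$. The height is $H=\min\{j\ge1:|P_j|=1\}$.

Three facts follow directly.

- **(G1)** If an interval contains no key of $\Gamma P$, the keys of $P$ in it fit.
- **(G2)** If $s<t$ belong to $\Gamma P$, the keys of $P$ in $[s,t]$ do not fit.
- **(G3)** Whether $s\in\Gamma P$ depends only on the keys up to $s$. If $s\in\Gamma P$, the construction restarts at $s$.

For $x<y<z$, define the *bracket*
$$[g;x,y,z]=g(y)-\frac{(z-y)g(x)+(y-x)g(z)}{z-x}.$$
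The *sag* of $g$ on a set is the supremum of $|[g;x,y,z]|$ over triples in the set. It is subadditive in $g$ and at most the oscillation of $g$. For $g\in C^2$,
$$|[g;x,y,z]|=\tfrac12|g''(\xi)|(y-x)(z-y)\quad\text{for some }\xi\in(x,z).\tag{1}$$
Thus the sag on an interval of length $L$ is at most $L^2\sup|g''|/8$. If the rank increases by $\nu$ from $x$ to $y$ and by $\nu'$ from $y$ to $z$, then
$$[\mathsf{rank};x,y,z]=\nu-(\nu+\nu')\frac{y-x}{z-x}.\tag{2}$$

**Lemma 2.2 (Three-Point Test).** A run fits if and only if the sag of $\mathsf{rank}$ on it is at most $2\epsilon$. In particular:

(a) Every run of at most $B$ keys fits. Hence $H\le j+\lceil\log_B|P_j|\rceil$ for all $j\ge1$.

(b) A run does not fit if it contains a triple with $\nu=B-1$ and $z-y>(\nu'+2\epsilon)(y-x)$, or the mirror image of such a triple.

*Proof.* Each key confines the slope and intercept to a convex subset of the plane. By Helly's theorem, it suffices to test triples. On a triple, the best affine approximation errs by half the absolute bracket. In (a) we have $\nu,\nu'\le2\epsilon$, so (2) lies in $[-2\epsilon,2\epsilon]$. In (b), the hypothesis says that (2) exceeds $2\epsilon$. ∎

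### 2.2 Existing Theoretical Results

Every key set has height $O(\log N)$ [3]. Under i.i.d. gaps with finite variance and large $\epsilon$, a leaf segment covers on the order of $\epsilon^2$ keys [4].

For i.i.d. gaps with positive variance and finite third moment, and sufficiently large fixed $\epsilon$, Chen and Zhang [2] prove an expected height of $\log N/\log C_\epsilon+O(1)$, where $C_\epsilon\approx19.86\epsilon^2$. They prove the same for samples from a positive Lipschitz density on a compact interval. Their doubly logarithmic bounds concern a different index, which promotes keys at equally spaced ranks.

**Our Results.** Table 1 places our bounds beside these. To our knowledge, they are the first tight doubly logarithmic height bounds for the standard index.

*Table 1: Height bounds. The class $\mathcal F$ is defined in Section 3.*

| Result | Index | Keys | Height |
|---|---|---|---|
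| [3] | standard | arbitrary | $O(\log N)$ |
| [2] | standard, large $\epsilon$ | random | $\Theta(\log N)$ expected |
| [2] | modified, growing $\epsilon$ | random | $O(\log\log N)$ expected |
| **Thm 4.5** | standard | quantiles of $f\in\mathcal F$, noise $\le N^{-1/2}$ | $\sim\log_2\log N+\log_B\log N$ |
| **Thm 5.2** | standard | quantiles of positive $C^r$ densities | $\Theta(r^{-1}\log_BN)$ worst case |
| **Thm 5.3** | standard | quantiles of $f\in\mathcal F$, noise $N^{-1/2+\tau}$ | $\Theta(\tau\log_BN)$ worst case |

## 3 Data Model

**Rank Models.** A *model* for $\mathcal K$ is a real-analytic function $R$ on $[k_1,k_N]$ with $R'>0$ and $\max R'\le N^{c_0}\min R'$, where $c_0$ is a fixed constant. It has *noise* $\eta$ if $|R(k_i)-i|\le\eta$ for all $i$. We always assume $\eta\le1/4$. The model is used only in the analysis.

**Quantile Keys.** Let $f$ be a density with distribution function $F$. The keys are *$\eta$-quantiles* of $f$ if $|(N+1)F(k_i)-i|\le\eta$ for all $i$. When $\eta=0$ we simply call them quantiles.

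**The Class $\mathcal F$.** This class consists of:

❶ the non-monotone, positive, real-analytic densities on compact intervals;

❷ the standard Gaussian density;

❸ the densities $x^{1/\alpha-1}/\alpha$ on $(0,1]$ with $\alpha>1$, whose quantiles are the powers $i^\alpha$ up to scale.

In each case $(N+1)F$ is a model for the $\eta$-quantiles. For ❷ and ❸, the slope condition follows because $F(k_1)$ and $1-F(k_N)$ are $\Omega(1/N)$.

After a translation, every $f\in\mathcal F$ satisfies
$$|f'(x)|=x^\kappa\chi(x)\quad\text{for small }x>0,\tag{3}$$
where $\chi$ is analytic and positive at $0$. In cases ❶ and ❷, the origin is an interior sign change of $f'$, so $\kappa$ is an odd positive integer. In case ❸, $\kappa=1/\alpha-2$. In all cases $\kappa>-2$, the function $xf'(x)/f(x)$ is bounded for small $x>0$, and
$$a_j:=(\kappa+2)2^{-j}-1\ne0\qquad(j\ge1).\tag{4}$$

## 4 When Is the PGM-Index Doubly Logarithmic?

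We first identify the ideal density of each level (▷ Section 4.1). We then prove the upper bound (▷ Section 4.2) and match it on $\mathcal F$ (▷ Section 4.3).

### 4.1 Motivation

A short stretch of length $L$ has sag about $|R''|L^2/8$, which reaches $2\epsilon$ at $L=\sqrt{16\epsilon/|R''|}$. This is the classical knot spacing of piecewise linear approximation [7, 8]. Iterating it gives the *ideal densities*
$$\rho_0=R',\qquad\rho_{j+1}=\sqrt{|\rho_j'|/(16\epsilon)}.$$
Their logarithmic derivatives $\phi_j=\rho_j'/\rho_j$ satisfy
$$\phi_0=R''/R',\qquad\phi_{j+1}=\tfrac12\left(\phi_j+\phi_j'/\phi_j\right).\tag{5}$$
We regard (5) as defining meromorphic functions, stopping if one of them vanishes identically. Away from the zeros of $\phi_0,\dots,\phi_j$, the functions $\rho_0,\dots,\rho_{j+1}$ are positive and analytic.

For quantile keys, $\rho_j$ is $(N+1)^{2^{-j}}$ times a function independent of $N$. This suggests that coverage *falls* with the level, as $N^{1/2},N^{1/4},\dots$, whereas the argument of [1] has it rise.

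A proof faces two obstacles. Each step takes a derivative, which can amplify errors. Each step also creates singularities at the critical points of $\rho_j$, and these accumulate over an unbounded number of levels.

### 4.2 Theoretical Analysis

The argument has three steps.

❶ Lemma 4.1 and Corollary 4.2 show that the total deviation from the ideal density contracts.

❷ Lemma 4.3 counts the singularities.

❸ Theorem 4.4 combines the two.

Write $\rho[I]=\int_I\rho$. The *cells* of $P$ in a bounded open interval $I$ are the components of $I\setminus P$. The *defect* is
$$D(P,\rho,I)=\sum_{\text{cells }c}\big|\rho[c]-1\big|.$$
There are $|P\cap I|+1$ cells, so
$$\big||P\cap I|+1-\rho[I]\big|\le D(P,\rho,I).\tag{6}$$
Cutting $I$ at a point changes the total defect by at most $1$. Indeed, $|p-1|+|q-1|$ and $|p+q-1|$ differ by at most $1$ for $p,q\ge0$.

Call $I$ *tame for $g$* if $g>0$ on $I$ and $\ln g$ has total variation at most $1/4$ there.

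**Lemma 4.1 (Defect Contraction).** Let $\rho\in C^1(I)$, let $I$ be tame for $\rho$, and put $\tilde\rho=\sqrt{|\rho'|/(16\epsilon)}$ and $D=D(P,\rho,I)$.

(a) If $I$ is also tame for $\tilde\rho$, then $D(\Gamma P,\tilde\rho,I)\le D/(2\epsilon)+3$.

(b) If $\tilde\rho\le\rho/(2\rho[I])$ on $I$, then $|\Gamma P\cap I|\le D+1$.

(c) If $\tilde\rho\ge\rho$ on $I$, then $|\Gamma P\cap I|\le D$.

If $P=\mathcal K$, $I\subseteq(k_1,k_N)$ and $\rho=R'$ for a model with noise $\eta$, the three right-hand sides may be replaced by $2\eta\tilde\rho[I]+4$, $1$ and $1$.

*Proof.* Let $R'=\rho$. For each cell $c$ of $\Gamma P$ in $I$, put $\delta_c=D(P,\rho,c)$, so that $\sum_c\delta_c=D$. For the final assertion, put $\delta_c=2\eta$ instead. With either choice:

- $\mathsf{rank}-R$ oscillates by at most $\delta_c$ on $P\cap\bar c\cap I$;
- each cell of $P$ inside $c$ has $\rho$-mass at most $1+\delta_c$.

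Call $c$ *interior* if both its endpoints lie in $I$.

(a) Fix $c$, of length $L$. Write $\delta=\delta_c$, $u=\tilde\rho[c]$ and $m=\rho[c]$. Let $v$ and $w$ be the variations of $\ln\tilde\rho$ and $\ln\rho$ on $c$. Since $|R''|=16\epsilon\tilde\rho^2$, on $c$ we have
$$16\epsilon(ue^{-v}/L)^2\le|R''|\le16\epsilon(ue^{v}/L)^2.$$

If $c$ is interior, (G2) and (1) give $2\epsilon<2\epsilon(ue^v)^2+\delta$. Hence $ue^v\ge1-\delta/(2\epsilon)$, and
$$1-u\le v+\delta/(2\epsilon).\tag{7}$$

Next we bound $u$ from above, for any cell $c$. On $c$ we have $\rho\ge m/(2L)$. So each cell of $P$ inside $c$ has length at most $\gamma L$, where $\gamma=2(1+\delta)/m$.

Suppose $\gamma<1/3$. Let $x$ and $z$ be the first and last keys of $P$ in $c$, and let $y$ be a key nearest its midpoint. Both $y-x$ and $z-y$ are at least $(1-3\gamma)L/2$. By (G1) and (1),
$$2\epsilon\,u^2e^{-2v}(1-3\gamma)^2\le2\epsilon+\delta.$$
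Therefore $u(1-3\gamma)\le e^v(1+\delta/(4\epsilon))$. This last inequality is trivial when $\gamma\ge1/3$.

Cauchy–Schwarz gives $u^2\le mw/(16\epsilon)$. If $u\ge1$, it follows that $3\gamma u\le3(1+\delta)w/(8\epsilon)$. Using $v,w\le1/4$,
$$u-1\le(e^v-1)+\frac{3w}{8\epsilon}+\Big(\frac{e^{1/4}}4+\frac3{32}\Big)\frac\delta\epsilon\le2v+w+\frac\delta{2\epsilon}.\tag{8}$$

Now sum (7) and (8) over the cells. At most two cells are not interior, and they satisfy $1-u\le1$. Hence
$$D':=D(\Gamma P,\tilde\rho,I)\le\sum_c\frac{\delta_c}{2\epsilon}+\frac34+2.$$
This proves (a). When $\delta_c=2\eta$, (6) gives $D'\le\eta(\tilde\rho[I]+D')+3$, so $D'\le2\eta\tilde\rho[I]+4$.

(b) Tameness gives $\tilde\rho\le e^{1/4}/(2|I|)$, so the sag of $R$ on $I$ is at most $\epsilon e^{1/2}/2<\epsilon$. By (G2), each interior cell has $\delta_c>\epsilon\ge1$. There are thus at most $D$ interior cells, and none when $\delta_c=2\eta$.

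(c) The hypothesis gives $\rho\le|\rho'|/(16\rho)$, so $\rho[I]\le1/64$. Now (6) gives $|P\cap I|\le D$. Under a model, two keys enclose mass at least $1/2$, so $|P\cap I|\le1$. ∎

**Corollary 4.2.** Suppose $\ln\rho$ and $\ln\tilde\rho$ have variation at most $V$ on $I$. Then
$$D(\Gamma P,\tilde\rho,I)\le\tfrac12D(P,\rho,I)+O(1+V).$$
For $P=\mathcal K$ under a model, the right-hand side may be replaced by $2\eta\tilde\rho[I]+O(1+V)$.

*Proof.* Cut $I$ into $O(1+V)$ pieces tame for both functions, apply Lemma 4.1(a), and undo the cuts. ∎

A model has *order* $d\ge1$ if, whenever $\phi_j\not\equiv0$, each of $\phi_j$ and $\phi_j-\phi_{j+1}$ has at most $2^jd$ isolated zeros in $[k_1,k_N]$.

**Lemma 4.3 (Number of Singularities).**

(a) If $R''/R'$ is a quotient of polynomials of degree at most $d$, then $R$ has order $2d$. This includes polynomial models of degree $d$.

(b) For $f\in\mathcal F$, the model $(N+1)F$ has order $O(1)$.

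*Proof.* Write $\phi_0=A_0/Q_0$ and define
$$A_{j+1}=\tfrac12(A_j^2+A_j'Q_j-A_jQ_j'),\qquad Q_{j+1}=A_jQ_j,\qquad U_j=A_j^2-A_{j+1}.$$
By (5), $\phi_j=A_j/Q_j$ and $\phi_j-\phi_{j+1}=U_j/Q_{j+1}$. Degrees at most double at each step. This proves (a), and with it cases ❷ and ❸ of (b).

In case ❶, take $A_0=f'$ and $Q_0=f$. The level $j=0$ has finitely many isolated zeros, so let $j\ge1$. We bound $A_j$ and $U_j$ from above and below, and then count their zeros.

*Upper estimate.* Let $\Omega_s$ be the complex $s$-neighborhood of the support. Choose $s$ so that $f$ and $f'$ are holomorphic and bounded on $\Omega_{2s}$. Let $S_j$ be the supremum of $\max(1,|A_j|,|Q_j|)$ on $\Omega_{s(1+2^{-j})}$. Cauchy's estimate gives $S_{j+1}\le O(2^j)S_j^2$, so $\ln S_j=O(2^j)$. Thus $|A_j|,|U_j|\le e^{O(2^j)}$ on $\Omega_s$.

*Lower estimate.* By (3)–(5), $\phi_j$ has a simple pole at $0$ with residue $a_j$. Since $\kappa$ is odd, $|a_j|\ge2^{-j}$ and $a_j-a_{j+1}\ge2^{-j}$. If $Q_j$ has leading term $q_jz^{e_j}$ at $0$, then
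$$q_{j+1}=a_jq_j^2,\qquad e_{j+1}=2e_j-1.$$
So $|q_j|\ge e^{-O(2^j)}$ and $e_j=O(2^j)$. The leading coefficients of $A_j$ and $U_j$ are $a_jq_j$ and $(a_j-a_{j+1})q_{j+1}$. By Cauchy's estimate, each of these functions has maximum modulus at least $e^{-O(2^j)}$ on $K=\overline{\Omega_{s/2}}$.

*Counting.* We use a standard form of Jensen's inequality (cf. [9]). If $g$ is holomorphic on $\Omega_s$ and has $n$ zeros in $K$, then $\max_K|g|\le\vartheta^n\sup_{\Omega_s}|g|$, where $\vartheta<1$ depends only on $K$ and $\Omega_s$. To see this, map $\Omega_s$ conformally onto the unit disc and divide $g$ by the $n$ Blaschke factors. Applied to $A_j$ and $U_j$, it gives $n=O(2^j)$. ∎

**Theorem 4.4 (Height Upper Bound).** If $\mathcal K$ has a model of order $d$ and noise $\eta\le1/4$, then
$$H\le\log_2\log N+\log_B(d\log N)+\log_B(1+\eta\sqrt N)+O(\log\log(d\log N)).$$
The implied constant depends only on $\epsilon$ and $c_0$.

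*Proof.* Put $\Lambda=d\ln N$ and $J=\lceil\log_2\log_2N\rceil$. We compare $P_j$ with $\rho_j$ on a shrinking open set $E_j$, and count the keys outside $E_j$ separately.

*Step ❶: the sets.* Let $E_0=(k_1,k_N)$. Given $E_j$, put
$$M_j=\max(1,\rho_j[E_j]),\qquad V_j=\int_{E_j}|\phi_j|,\qquad m_j=\rho_j/\rho_{j+1}.$$
If $\phi_j\equiv0$, call all of $E_j$ *flat* and let all later sets be empty.

Otherwise, cut $(k_1,k_N)$ at the zeros of $\phi_0,\dots,\phi_j$ and at the isolated zeros of $\phi_j-\phi_{j+1}=(\ln m_j)'$. This leaves $O(2^jd)$ intervals, and $m_j$ is monotone on each. After at most two more cuts in each, every interval has one of three types:

- *sparse*, where $m_j\le1$;
- *flat*, where $m_j\ge2M_j$;
- *live*, where $1\le m_j\le2M_j$.

Let $E_{j+1}$ be the part of $E_j$ in the live intervals. For $j\le J$, the set $E_j$ has $O(\Lambda)$ components.

*Step ❷: mass and variation.* We have $M_0\le N$. Also $V_0\le(d+1)c_0\ln N=O(\Lambda)$, because $\rho_0$ has at most $d+1$ monotone pieces. On each live interval, $\ln m_j$ varies by at most $\ln(2M_j)$. Hence
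$$V_{j+1}\le V_j+O(2^jd)\ln(2M_j).\tag{9}$$
Since $m_j\ge1$ on live intervals, $M_{j+1}\le M_j$. Cauchy–Schwarz also gives $M_{j+1}\le\max(1,\sqrt{M_jV_j})$. So if $V\ge1$ bounds $V_0,\dots,V_J$, induction gives
$$M_j\le N^{2^{-j}}V.\tag{10}$$

Using $M_j\le N$ in (9) shows that we may take $V=O(\Lambda^2)$. Then (10) gives $\ln(2M_j)\le2^{-j}\ln N+O(\log\Lambda)$. A second use of (9) improves the bound to
$$V=O(J\Lambda+2^Jd\log\Lambda)=O(\Lambda\log\Lambda).$$
In particular, $M_J=O(\Lambda\log\Lambda)$. We also have $M_1=O(\sqrt{N\Lambda})$.

*Step ❸: the keys.* Let $X_j$ be $|P_j\setminus E_j|$ plus the sum of $D(P_j,\rho_j,I)$ over the components $I$ of $E_j$.

Cut $E_j$ into pieces of a single type, so that each piece is tame for $\rho_j$ and each live piece is also tame for $\rho_{j+1}$. This takes $O(\Lambda+V_j+V_{j+1})=O(\Lambda\log\Lambda)$ cuts. Apply parts (a), (b) and (c) of Lemma 4.1 to the live, flat and sparse pieces respectively. Making or undoing a cut changes a defect by at most one, and a cut point holds at most one key. Since $P_{j+1}\subseteq P_j$, we obtain
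$$X_{j+1}\le X_j+O(\Lambda\log\Lambda).$$
At the first level, the final assertion of Lemma 4.1 gives $X_1\le2\eta M_1+O(\Lambda\log\Lambda)$. By (6),
$$|P_J|\le M_J+X_J=O\big(\eta\sqrt{N\Lambda}+\Lambda\log^2\Lambda\big)=O\big((1+\eta\sqrt N)\Lambda\log^2\Lambda\big).$$
Lemma 2.2(a) completes the proof. ∎

### 4.3 Case Study: Analytic Quantiles

The term $\log_B\log N$ came from the worst-case bound of Lemma 2.2(a). We now show that it is necessary, including its base.

**Theorem 4.5 (Height Law).** Let $\mathcal K$ be $\eta$-quantiles of $f\in\mathcal F$, and put $H^*=\log_2\log N+\log_B\log N$.

(a) If $\eta\le N^{-1/2}$, then $H\le H^*+O(\log\log\log N)$.

(b) If $\eta\le N^{-3/8}$, then $H\ge H^*-O(1)$.

*Proof.* Part (a) follows from Lemma 4.3(b) and Theorem 4.4. For (b), we work just to the right of the origin in (3).

*Step ❶: the ideal densities.* Put $\psi_j(z)=z\phi_j(z)$. Then
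$$\psi_1=\frac\kappa2+\frac{z\chi'}{2\chi},\qquad\psi_{j+1}=\frac12\Big(\psi_j-1+\frac{z\psi_j'}{\psi_j}\Big).$$
Let $a_*=\inf_{j\ge1}|a_j|$, which is positive by (4) and $a_j\to-1$. Put $\lambda=a_*/(a_*+2)$.

Suppose $\psi_j$ is holomorphic with $|\psi_j-a_j|\le a_*/2$ on the disc $|z|<t$. On $|z|<\lambda t$, Cauchy's estimate gives
$$|z\psi_j'/\psi_j|\le\lambda/(1-\lambda)=a_*/2.$$
Since $a_{j+1}=(a_j-1)/2$, the same property holds for $\psi_{j+1}$ on this smaller disc. It holds for $\psi_1$ on some fixed disc. Hence $|\psi_j|=\Theta(1)$ for all $1\le j\le\log_2\log_2N$ on a disc of radius $(\log N)^{-O(1)}$.

Consider the interval
$$W=\{x>0:N^{1/2}\le Nx^{\kappa+2}\le N^{3/4}\}.$$
For large $N$, it lies in this disc and in $(k_1,k_N)$. Put $y_j=x\rho_j(x)$. On $W$ we have $y_1^2=\Theta(Nx^{\kappa+2})$ and $y_{j+1}^2=y_j|\psi_j|/(16\epsilon)$. Thus $\ln y_{j+1}=\frac12\ln y_j+O(1)$, and uniformly in $j$,
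$$x\rho_j(x)=\Theta\big((Nx^{\kappa+2})^{2^{-j}}\big).\tag{11}$$

*Step ❷: the actual keys.* Let $I=(x,2x)\subseteq W$ be an *octave*. Each $\ln\rho_j$, including $\ln\rho_0$, has variation $O(1)$ on $I$, because $\psi_j$ is bounded. By (11), $\eta\rho_1[I]=O(\eta N^{3/8})=O(1)$. Iterating Corollary 4.2 gives $D(P_j,\rho_j,I)=O(1)$ for $1\le j\le\log_2\log_2N$, with a constant independent of $j$.

Let $J=\lfloor\log_2\log_2N\rfloor-C$, for a large constant $C$. By (6) and (11), every closed octave in $W$ contains between $1$ and $K$ keys of $P_J$, where $K$ is a constant. In particular, $|P_J\cap W|=\Omega(\log N)$.

*Step ❸: removing a geometric progression.* By Lemma 2.2(a), consecutive keys of $P_{J+t}$ are at least $B^t$ ranks apart in $P_J$. So if $y<z$ in $P_{J+t}\cap W$ are $n$ ranks apart, covering $[y,z]$ by octaves gives $z/y\ge2^{nB^t/K-1}$.

Consider a fitting run of $B+n$ keys in $P_{J+t}\cap W$, with $n\ge1$. Let $x,y,z$ be its first, $B$-th and last keys. Lemma 2.2(b) gives $z-y\le(n+2\epsilon)(y-x)<(n+2\epsilon)y$. Hence
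$$2^{nB^t/K-1}<n+B-1.$$
This bounds $n$ by a constant for all $t\ge0$. It has no solution $n\ge1$ once $t\ge t_0$, for a constant $t_0$.

Let $N_j=|P_j\cap W|$. These keys meet at most $N_{j+1}+1$ greedy runs. Therefore $N_{J+t_0}=\Omega(\log N)$, and $N_{j+1}\ge N_j/B-1$ for all $j\ge J+t_0$. So at least two keys remain at a level $J+\log_B\log N-O(1)$. ∎

**Extension to Integer Keys.** The theorem applies directly to $k_i=i^2$. Rounding Gaussian quantiles to multiples of $N^{-3/2}$ introduces noise below $N^{-1/2}$. The law therefore also holds for Gaussian quantiles stored in $(3/2+o(1))\log_2N$ bits.

## 5 How Far Can the Bound Be Extended?

We describe a pattern that forces many levels. We then plant it by weakening the smoothness (▷ Section 5.1) and by raising the noise (▷ Section 5.2).

Put $b=B+1$ and fix a length $\ell$. A *block of depth* $0$ is a closed interval of length $\ell$. A block of depth $t+1$ consists of $b$ blocks of depth $t$, separated by open *holes* of length $b^{2t+1}\ell$. A block of depth $t$ is thus an interval of length $b^{2t}\ell$.

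**Lemma 5.1 (Cantor Obstruction).** Consider a block of depth $h\ge1$. Suppose the keys of $P$ in each of its holes fit, while the keys in each of its depth-$0$ blocks do not. Then the index on $P$ has height greater than $h$.

*Proof.* Write $P_t=\Gamma^tP$. By (G2), each hole contains at most one key of $P_1$, and hence of any $P_t$ with $t\ge1$.

Each block $Y$ is immediately preceded by a hole of length at least $b|Y|$, unless it starts at the left end of the whole pattern. In that case, take the half-line to its left as its hole. Let $Y^+$ be $Y$ together with its hole. We claim that if $Y$ has depth $t$, then $Y^+$ contains a key of $P_{t+1}$.

For $t=0$ this is (G1). Let $t\ge1$. The induction hypothesis for the last $B$ children shows that $Y$ contains at least $B$ keys of $P_t$.

Suppose $Y^+$ contains no key of $P_{t+1}$. Then the keys of $P_t$ in $Y^+$ lie in one greedy run, which starts to the left of $Y^+$. This is impossible for a half-line. Otherwise, let $x$ be the last key of $P_t$ to the left of $Y^+$, and let $y,z$ be the first and $B$-th keys in $Y$. All three lie in that run. We have $\nu\le2$, $\nu'=B-1$ and
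$$y-x\ge b|Y|>(\nu+2\epsilon)(z-y),$$
contradicting Lemma 2.2(b). This proves the claim. The case $t=h$ also shows that $|P_h|\ge B$. ∎

### 5.1 Finite Smoothness

**Theorem 5.2 (Smoothness).** Fix an integer $r\ge2$.

(a) The quantiles of every positive density in $C^r[0,1]$ have $H\le\frac3{2r}\log_BN+O(\log\log N)$. If the density is analytic on $[0,1]$, then $H=O(\log\log N)$.

(b) There is a positive density in $C^r[0,1]$, independent of $N$, whose quantiles have $H\ge\frac1{3r+6}\log_{B+1}N-O(1)$.

*Proof.* (a) By Jackson's theorem [14], some polynomial $p$ of degree less than $d$ satisfies $|f-p|=O(d^{-r})$ on $[0,1]$. Take $d=\lceil N^{3/(2r)}\rceil$. Then $R(x)=(N+1)\int_0^xp$ is a model of order $2d$ and noise $O(N^{-1/2})$, and Theorem 4.4 applies. For analytic $f$, Bernstein's theorem [14] gives error $e^{-\Omega(d)}$, so $d=O(\log N)$ suffices.

(b) For each $t\ge1$, place a block of depth $t$ with unit $\ell_t=b^{-3t}$, starting at $2^{-t}$. It has length $b^{-t}$, so these blocks are disjoint and lie in $(0,1)$. Let $L_t$ be the set of left endpoints of the depth-$0$ blocks in the $t$-th one.

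Take a smooth function $\beta$ that vanishes outside $[1/4,3/4]$ and equals $1$ on $[2/5,3/5]$. Define
$$F(x)=x+\omega\sum_{t\ge1}\ell_t^{\,r+2}\sum_{p\in L_t}\beta\Big(\frac{x-p}{\ell_t}\Big).$$
The derivatives of the $t$-th term up to order $r+1$ are $O(\ell_t)$. For a small constant $\omega>0$, $F'$ is therefore a $C^r$ density with $F'\ge1/2$.

Take the largest $t$ with $\omega N\ell_t^{r+2}>2\epsilon$. Then $t=\frac1{3r+6}\log_bN-O(1)$ and $N\ell_t\to\infty$. In the $t$-th block, the rank is affine on every hole. Gaps between keys are at most $2/N$, so each depth-$0$ block contains keys $x<y<z$ at which its bump takes the values $0,1,0$. Their bracket is $\omega(N+1)\ell_t^{r+2}>2\epsilon$. Lemma 5.1 gives $H>t$. ∎

### 5.2 The Noise Threshold

**Theorem 5.3 (Noise).** Fix $f\in\mathcal F$ and $0<\tau<1/2$, and let $\eta=N^{-1/2+\tau}$. Every set of $\eta$-quantiles of $f$ has $H\le\tau\log_BN+O(\log\log N)$. Some such set has
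$$H\ge\tfrac\tau4\log_{B+1}N-O(1).$$

The upper bound follows from Lemma 4.3(b) and Theorem 4.4. For the lower bound, we prescribe part of an upper level and work down to the keys.

Fix $j$ with $\tau/2\le2^{-j}<\tau$. Put $n_i=(N+1)^{2^{-i}}$, so that $n_i=n_{i+1}^2$ and $\rho_i/n_i$ is independent of $N$. By Step ❶ of Theorem 4.5, there is a fixed compact interval $I$ in the interior of the support on which $\rho_0,\dots,\rho_j$ are positive and smooth. Shrink it so that $\rho_j$ varies by a factor of at most $1.1$.

For the exact quantiles, Corollary 4.2 and (6) show that $P_j$ has a key $s$ in the first quarter of $I$. An *$(i,\theta)$-chain* is a finite increasing sequence in $I$ that starts at $s$ and whose gaps all have $\rho_i$-mass within $\theta$ of $1$.

**Lemma 5.4 (Inverting One Level).** Let $0\le i<j$ and $1/n_{i+1}\le\theta\le1/2$. For every $(i+1,\theta)$-chain $(q_t)$, there are an $(i,O(\theta/n_{i+1}))$-chain $(p_e)$ and indices $0=e_0<e_1<\cdots$ such that:

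(a) $|p_{e_t}-q_t|=O(1/n_i)$ for all $t$;

(b) $\big|\int_s^{p_e}\rho_i-e\big|=O(\theta)$ for all $e$;

(c) $\Gamma$ selects exactly the indices $e_t$, even after each $p_e$ is moved by $O(1/n_i^2)$.

*Proof.* Write $n=n_{i+1}$ and $R_i(x)=\int_s^x\rho_i$. Put $e_t=\lfloor R_i(q_t)\rfloor$ and $p_{e_t}=R_i^{-1}(e_t)$. This gives (a).

Consider one piece $[p_{e_t},p_{e_{t+1}}]$. Its length is $L=\Theta(1/n)$, and $m=e_{t+1}-e_t=\Theta(n)$. Throughout the piece,
$$L\rho_{i+1}=1+O(\theta+1/n)=1+O(\theta).$$
Let $\Pi$ be the quadratic that agrees with $R_i$ at both ends, has second derivative of the same sign as $R_i''$, and satisfies
$$|\Pi''|=16\epsilon(1+1/m)/L^2.$$
Then $\Pi'=(m+O(1))/L>0$ on the piece. Put $p_e=\Pi^{-1}(e)$ for $e_t<e<e_{t+1}$. Each gap has length $(L/m)(1+O(1/m))$.

The difference $\Delta=\Pi-R_i$ vanishes at both ends. Since $|R_i''|=16\epsilon\rho_{i+1}^2$, we have $\Delta''=O(\theta/L^2)$. Hence $\Delta=O(\theta)$, which is (b). Also $\Delta'=O(\theta/L)$, so each gap has $\rho_i$-mass $1+O(\theta/m)$, as required.

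For (c), apply (1) to the two ends of the piece and a key nearest its midpoint. Their absolute bracket is
$$2\epsilon(1+1/m)\big(1-O(m^{-2})\big)\ge2\epsilon+\epsilon/m.$$
Without the last key, the sag is at most
$$2\epsilon(1+1/m)\big(1-1/m+O(m^{-2})\big)^2\le2\epsilon-\epsilon/m.$$
So a run starting at index $e_t$ first fails at index $e_{t+1}$.

Every triple in the piece has $z-x=\Theta((\nu+\nu')/n_i)$. By (2), moves of size $O(1/n_i^2)$ change its bracket by $O(1/n_i)=o(1/m)$. They therefore change neither decision. ∎

*Proof of the lower bound in Theorem 5.3.*

*Step ❶: the target.* Let $g=1/\rho_j(s)$ and $\ell=(24\epsilon+2)g$. Place a block with unit $\ell$ starting at $s$, of the largest depth $h$ with $b^{2h}\ell\le|I|/2$. Then
$$h=\tfrac12\log_bn_j-O(1)\ge\tfrac\tau4\log_bN-O(1).$$
Fill each hole with gaps of length $g$. Fill each depth-$0$ block with one gap $g$, then $12\epsilon$ gaps $3g/4$, then $12\epsilon$ gaps $5g/4$, then one gap $g$. The result is a $(j,1/2)$-chain $T_j$. In each depth-$0$ block, the three points at which the gap length changes have bracket $3\epsilon$, by (2).

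*Step ❷: the keys.* Apply Lemma 5.4 repeatedly to obtain chains $T_{j-1},\dots,T_0$. Since $n_i=n_{i+1}^2$, each $T_i$ is an $(i,\theta_i)$-chain with $\theta_i=\Theta(n_j/n_i)$. For large $N$, these values satisfy the hypothesis of the lemma.

Replace the $|T_0|$ consecutive exact quantiles beginning at $s$ by $T_0$. By Lemma 5.4(b), the new keys have noise
$$O(\theta_1)=O\big(N^{2^{-j}-1/2}\big)\le\eta.$$
In particular, their order is unchanged.

*Step ❸: their index.* By (G3), $s$ still belongs to $P_0,\dots,P_j$. Lemma 5.4(a) and (c) show, by induction on $i$, that the $|T_i|$ consecutive keys of $P_i$ beginning at $s$ are the points of $T_i$ moved by $O(1/n_i^2)$.

At level $j$, these moves are $o(g)$. The keys in each hole are therefore within $o(g)$ of an arithmetic progression with step $g$, so they fit. Each depth-$0$ block still contains a triple with bracket $3\epsilon-o(1)$. Lemma 5.1 applied to $P_j$ gives $H>h$. ∎

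**Takeaways.** The exponent $-1/2$ is the exact threshold for worst-case noise. The keys just constructed have the same gaps as the exact quantiles, up to a factor $1+o(1)$. Yet their height is $\Theta(\log N)$, against $\Theta(\log\log N)$ for the exact quantiles.

## 6 Related Work

**PGM-Index Height.** The question comes from Liu et al. [1], and the closest work is that of Chen and Zhang [2]. They already obtain a square-root recurrence driven by curvature, for the upper levels of their modified index. There, promotion at equally spaced ranks preserves the shape of the key distribution. Standard promotion replaces the density at every level, which is why we need the contraction lemma and the count of singularities. It is also the source of the term $\log_B\log N$.

**Approximation Theory.** The knot density for one piecewise linear approximation of a smooth function is classical [7, 8]. So are the three-point test and the zero-counting inequality [9]. Our contribution is to control the discrete greedy construction through an unbounded number of iterations, and to invert it.

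**Learned Index Theories.** Other designs achieve doubly logarithmic or constant expected query time on random keys [10, 11]. The lower bounds of [12] concern the final local search and leave the routing structure unanalyzed. The attacks of [13] insert keys to increase the number of leaf segments, whereas Theorem 5.3 moves existing keys to increase the height.

## 7 Conclusion and Future Work

The doubly logarithmic height proposed in [1] does hold for the standard PGM-Index on the quantiles of positive analytic densities on compact intervals. On the class $\mathcal F$, we determined its leading constant. The bound fails in the worst case under finite smoothness, and under rank noise that exceeds $N^{-1/2}$ by a fixed power of $N$.

**Future Work.** ❶ We do not know whether the $O(\log\log\log N)$ term in Theorem 4.5 is necessary. ❷ Theorems 5.2 and 5.3 leave constant factors open. ❸ Our perturbation is adversarial, and the threshold for independent random displacements may be larger.
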